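# Sharp Forgetting Bounds for SGD in Continual Linear Regression: Arbitrary Covariances and Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forgetting of constant-step stochastic gradient descent (SGD) on a sequence of linear regression tasks. Ding, Ji, Wang and Xu (2024) gave upper and lower bounds for this problem. Their derivation uses a common eigenbasis and a common optimum, and their comparison of the two bounds requires a bounded signal-to-noise ratio. Under the same moment conditions, we allow non-commuting covariances, different optima and every noise level. Our upper and lower bounds are given by one formula in a $2M\times 2M$ triangular matrix, where $M$ is the number of tasks, and differ only in its numerical parameters.

We then determine how close any covariance-based bounds can be. If $\rho$ is the normalized step size and the effective signal-to-noise ratio is at most $\rho^{-k}$, the best possible worst-case ratio between upper and lower bounds is $e^{\Theta(k)}$. We give explicit bounds that attain it. As applications, we show that task order has only a lower-order effect for commuting noisy tasks, and that without noise, training the task with larger eigenvalues last can reduce forgetting by a polynomial factor.

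## 1 Introduction

A continual learner meets its tasks one after another and is evaluated on all of them at the end. Training on a new task can undo what was learned earlier, which is known as *catastrophic forgetting* (McCloskey & Cohen, 1989). Linear regression is the basic model in which one can hope to compute this effect for each individual task sequence.

Ding et al. (2024) took up this problem for SGD with $N$ steps of size $\eta$ on each of $M$ tasks. Their Theorems 3.1 and 3.2 bound forgetting in terms of the covariance spectra under fourth moment conditions. Three questions remain. Their derivation multiplies covariances eigenvalue by eigenvalue, so it does not cover tasks with different principal directions. Their variance bounds, as stated, differ by a factor of order $\eta$. Their bias bounds have different forms, and are compared only when the label noise dominates the signal.

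This paper addresses all three. Our contributions are as follows.

First, we prove upper and lower bounds of identical form for arbitrary covariances, task optima and noise levels (Theorems 3.1 and 3.2). The variance has a closed form that is accurate to a factor $1/(1-\rho)$, where $\rho$ is the normalized step size. For the bias, the main step is to show that the sampling fluctuations of a whole task lie between two explicit linear maps of rank at most two, whatever the spectrum.

Second, we find the range of signal-to-noise ratios in which covariances determine forgetting up to a constant factor. For $\mathrm{SNR}\le\rho^{-k}$ we give bounds whose ratio is $e^{O(k)}$, uniformly in the dimension, $M$ and $N$ (Theorem 3.3). We also construct two such problems with identical covariances whose forgetting differs by $e^{\Omega(k)}$ (Theorem 3.4).

Finally, we use the bounds to compare task orders (Section 4.3). The rule suggested by Ding et al., that training larger eigenvalues later increases forgetting, can reverse in the noiseless case.

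### 1.1 Related Work

**Covariate Shift.** Wu et al. (2022) analyze pretraining followed by finetuning, with geometrically decaying step sizes and risk measured on the second task. They allow the two covariances not to commute. Their lower bound omits several bias terms of their upper bound, and the two match under bounded signal-to-noise ratios.

**SGD Analysis.** We use the operator method of Jain et al. (2017), Ge et al. (2019) and Zou et al. (2021). Treating the normalized initial error as additional label noise is an idea from Zou et al. (2021) and Wu et al. (2022). Expanding the risk in repeated sampling fluctuations is the Volterra approach of Paquette et al. (2021); see also Ferbach et al. (2025).

The closest recent work is by Zhao, Li and Gu (2026), who prove matching bounds for tail-averaged SGD on one task under a spectral feedback condition. They identify the transfer of error from large to small eigenvalues. They also show, with a one-dimensional example, that moment conditions alone do not determine an exponential convergence rate.

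**Theoretical Studies in Continual Learning.** Evron et al. (2022) and Lin et al. (2023) study tasks that are fitted exactly, and Karpel et al. (2026) study regularized updates in high dimension. Worst-case rates under random orders are given by Evron et al. (2025), Attia et al. (2025) and Schliserman & Koren (2026). Zheng et al. (2026) and Cao et al. (2026) bound the forgetting of SGD for more general losses. Our aim, like that of Ding et al. (2024), is a two-sided estimate for each fixed sequence.

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|v\|_A^2=v^\top Av$. The spectral norm is $\|A\|_2$, and $\preceq$ is the positive semi-definite (PSD) order. No constant depends on the dimension $d$.

## 2 Preliminaries

Task $m\in\{1,\dots,M\}$ is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, with expectation $\mathbb E_m$.

**Definition 2.1 (Data Covariance).** Let $H_m=\mathbb E_m[xx^\top]\ne0$ and $\bar H=\frac1M\sum_m H_m$. The centered fourth moment operator is
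$$\mathcal N_m(B)=\mathbb E_m[xx^\top Bxx^\top]-H_mBH_m .$$

**Assumption 2.2 (Fourth moment conditions).** There are constants $\alpha_m\ge1$ and $0<\beta_m\le\alpha_m$ such that, for all $B\succeq0$,

- (A) $\mathcal N_m(B)\preceq\alpha_m\langle H_m,B\rangle H_m$;
- (B) $\mathcal N_m(B)\succeq\beta_m\langle H_m,B\rangle H_m$.

**Assumption 2.3 (Well-specified noise).** In task $m$, $y=x^\top w_m^*+z$, with $\mathbb E_m[z\mid x]=0$ and $\mathbb E_m[z^2\mid x]=\sigma^2\ge0$.

**Remark 1.** These assumptions follow from those of Ding et al. (2024), who also take all $w_m^*$ equal. Centered Gaussian features satisfy Assumption 2.2 with $\alpha_m=3$ and $\beta_m=1$.

**Continual Learning via SGD.** Let $m(t)=\lceil t/N\rceil$. Starting from a fixed $w_0$, step $t$ draws a fresh sample from task $m(t)$ and sets
$$w_t=w_{t-1}-\eta\,(x_t^\top w_{t-1}-y_t)\,x_t,\qquad t=1,\dots,MN.$$
Forgetting is the expected excess risk of the last iterate, averaged over tasks:
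$$G(M)=\frac1{2M}\sum_{m=1}^M\mathbb E\|w_{MN}-w_m^*\|_{H_m}^2 .$$
Throughout, $\eta>0$ and
$$\rho:=\max_m\frac\eta2\big(\alpha_m\operatorname{tr}H_m+\|H_m\|_2\big)<1. \tag{1}$$
With $R^2=\max_m\alpha_m\operatorname{tr}H_m$, we have $\eta\|H_m\|_2\le\rho\le\eta R^2$. Thus (1) includes every $\eta<1/R^2$, the range in which the upper bound of Ding et al. is finite.

## 3 Main Results

Define
$$A_m=(I-\eta H_m)^N,\qquad P_{l:m}=A_m\cdots A_l,\qquad P=P_{1:M},\qquad U_m=\min\{I,N\eta H_m\}.$$
Empty products equal $I$, and the minimum is applied to eigenvalues.

The mean $\bar w_t=\mathbb E w_t$ follows gradient descent. If $e_m=\bar w_{(m-1)N}-w_m^*$ is its error on entering task $m$, then $\bar w_{mN}=w_m^*+A_me_m$. For a common optimum $w^*$, this gives $e_m=P_{1:m-1}(w_0-w^*)$.

Lemma A.1 gives an exact decomposition into nonnegative terms:
$$G(M)=\mathrm{err}_{\rm gd}+\mathrm{err}_{\rm mix}+\mathrm{err}_{\rm var},\qquad \mathrm{err}_{\rm gd}=\frac1{2M}\sum_m\|\bar w_{MN}-w_m^*\|_{H_m}^2 .$$
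The first two terms form the bias error. The term $\mathrm{err}_{\rm mix}$ is caused by sampling the features, and $\mathrm{err}_{\rm var}$ by label noise. The latter will be compared with
$$V=\frac{\eta\sigma^2}4D^{\rm eff},\qquad D^{\rm eff}=\langle\bar H,\,I-PP^\top\rangle .$$

To describe $\mathrm{err}_{\rm mix}$, fix $c\in(0,1]$ and positive numbers $\kappa=(\kappa_m)$, and set
$$Z_m=\eta H_m\big[(1-c)I+c(I-\eta H_m)^2\big]^N,\qquad Q_m=Z_m+\frac{\kappa_m}2\langle\eta H_m,Z_m\rangle\,U_m . \tag{2}$$
Let $(X_m^1,X_m^2)=(U_m,Q_m)$ and $(Y_m^1,Y_m^2)=(\kappa_mQ_m,\kappa_mU_m)$. Define $f,g\in\mathbb R^{2M}$ and $W\in\mathbb R^{2M\times2M}$ by
$$f_{mj}=\|e_m\|_{X_m^j}^2,\qquad g_{mj}=\langle\bar H,\,P_{m+1:M}Y_m^jP_{m+1:M}^\top\rangle,$$
$$W_{mj,\,lj'}=\mathbf 1\{l<m\}\,\langle X_m^j,\,P_{l+1:m-1}Y_l^{j'}P_{l+1:m-1}^\top\rangle .$$
The matrix $W$ is nonnegative and strictly lower triangular. Put
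$$\Psi(c,\kappa)=\tfrac12\,g^\top(I-W)^{-1}f .$$

**Theorem 3.1 (Upper Bound).** *Suppose Assumptions 2.2(A) and 2.3 hold. For any $0<c<1-\rho$, let $\kappa_m=\alpha_m/(1-\rho-c)$. Then*
$$\mathrm{err}_{\rm var}\le\frac V{1-\rho},\qquad \mathrm{err}_{\rm mix}\le\Psi(c,\kappa).$$

The vector $f$ measures the error that each task converts into fluctuations. The matrix $W$ passes fluctuations from one task to a later one, and $g$ gives their final cost. Since $(I-W)^{-1}=\sum_{n<M}W^n$, the bound is a sum over increasing chains of tasks. The same expression is also a lower bound.

**Theorem 3.2 (Lower Bound).** *Suppose Assumptions 2.2 and 2.3 hold, and let $\kappa_m=\beta_m/7$. Then*
$$\mathrm{err}_{\rm var}\ge V,\qquad \mathrm{err}_{\rm mix}\ge\Psi(1,\kappa).$$

Both theorems hold for all $M,N\ge1$ and $\sigma\ge0$. The parameters $c$ and $\kappa$ occur inside powers and products, so the ratio of the two values of $\Psi$ need not be bounded. We next determine when a bounded ratio is possible. For $\sigma>0$, let
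$$\mathrm{SNR}=\max_m\frac{\alpha_m\|e_m\|_{U_m}^2}{N\eta\sigma^2},\qquad \theta=\max_m\frac{\alpha_m}{\beta_m}.$$

We need analogues of $f,W,g$ for single steps. For $s\le t$, let $\Pi_{s,t}=(I-\eta H_{m(t)})\cdots(I-\eta H_{m(s+1)})$. For $s\ge1$, let $J_{s,t}=\eta\,\Pi_{s,t}H_{m(s)}\Pi_{s,t}^\top$. With $r_t=\bar w_{t-1}-w_{m(t)}^*$, define
$$\phi_t=\alpha_{m(t)}\eta\|r_t\|^2_{H_{m(t)}},\qquad \psi_t=\langle\bar H,J_{t,MN}\rangle,\qquad K_{ts}=\alpha_{m(t)}\eta\langle H_{m(t)},J_{s,t-1}\rangle\quad(s<t),$$
and $K_{ts}=0$ for $s\ge t$. Finally, set
$$E_n=\tfrac12\psi^\top K^{n-1}\phi,\qquad G_k=\mathrm{err}_{\rm gd}+V+\sum_{n=1}^kE_n .$$

**Theorem 3.3 (Constant-Factor Bounds).** *Suppose Assumptions 2.2 and 2.3 hold with $\sigma>0$. Then*
$$\mathrm{err}_{\rm gd}+V\;\le\;G(M)\;\le\;\mathrm{err}_{\rm gd}+\Big(\frac1{1-\rho}+\frac{40\,\mathrm{SNR}}{(1-\rho)^4}\Big)V. \tag{3}$$
*If $\rho\le1/2$, then for every integer $k\ge0$,*
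$$\theta^{-k}G_k\le G(M)\le\big(2+640(2\rho)^k\,\mathrm{SNR}\big)G_k . \tag{4}$$
*In particular, if $\rho\le1/4$ and $\mathrm{SNR}\le\rho^{-k}$, then $\theta^{-2k}G_{2k}\le G(M)\le642\,G_{2k}$.*

The exponential dependence on $k$ is necessary.

**Theorem 3.4 (Optimality).** *Let $0<\rho\le1/4$, let $1\le N\le1/\rho$, and let $L\ge2$ be even. There are two task sequences in $\mathbb R^2$ with the following properties.*

1. *They have the same $M,N,\eta,\sigma>0,w_0$, common optimum and covariances $H_1,\dots,H_M$.*
2. *Both satisfy Assumptions 2.2 and 2.3 with $\alpha_m=3$ and $\beta_m=1/2$. Both have normalized step size $\rho$ and $\mathrm{SNR}\le\rho^{-5L}$.*
3. *Their values of $G(M)$ differ by a factor of at least $2^{L-2}$.*

Any bound that sees the feature distributions only through $(H_m,\alpha_m,\beta_m)$ takes the same value on both sequences. On the class with $\alpha_m=3$, $\beta_m=1/2$ and $\mathrm{SNR}\le\rho^{-k}$, the best worst-case ratio between such upper and lower bounds therefore lies between
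$$2^{2\lfloor k/10\rfloor-2}\qquad\text{and}\qquad642\cdot6^{2k},$$
for every $\rho\le1/4$. A uniform constant ratio is possible exactly when the permitted SNR is polynomial in $1/\rho$.

## 4 Discussion

### 4.1 Technical Understanding Under Simplified Cases

Suppose the optimum is common and $\alpha_m\le\alpha$. Since $U_m\preceq I$ and each $A_m$ is a contraction,
$$\mathrm{SNR}\le\frac{\alpha\|w_0-w^*\|_2^2}{N\eta\sigma^2}.$$
For $\rho\le1/2$, inequality (3) becomes
$$G(M)=\frac12\|P(w_0-w^*)\|_{\bar H}^2+\big(1+O(\rho+\mathrm{SNR})\big)\frac{\eta\sigma^2}4\langle\bar H,I-PP^\top\rangle . \tag{5}$$
For a fixed step size and bounded initial error, this determines forgetting up to a constant down to $\sigma^2\asymp1/N$. When $\rho$ and SNR tend to zero, it gives the exact leading constant. Both statements are uniform in $M$.

Next take $\eta\asymp N^{-s}$ for some $s>0$, with $R^2$, $\theta$ and the initial error bounded. Then $\rho\lesssim N^{-s}$. Theorem 3.3 gives constant-factor bounds for large $N$ whenever $\sigma^2\ge N^{-C}$, for any fixed $C$.

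### 4.2 Comparison with Existing Work

Suppose the $H_m$ share an eigenbasis, with eigenvalues $\lambda_m^i$. Write $\Lambda^i=\sum_m\lambda_m^i$ and $\Gamma^i_{(l,M)}=\prod_{j=l}^M(1-\eta\lambda_j^i)^{2N}$. Telescoping gives
$$D^{\rm eff}=\frac1M\sum_i\Lambda^i\big(1-\Gamma^i_{(1,M)}\big)\asymp\frac1M\sum_{m,i}\Lambda^i\,\Gamma^i_{(m+1,M)}\min\{1,N\eta\lambda_m^i\}.$$
Thus we recover the order of the variance upper bound of Ding et al. (2024), and raise their lower bound from $\eta^2\sigma^2D^{\rm eff}$ to $\eta\sigma^2D^{\rm eff}$.

They compare their total bounds under $\|w_0-w^*\|_{U_m}^2\lesssim\sigma^2$ and a further condition on a term that accumulates over tasks. In the same setting, (5) is tight under $\|w_0-w^*\|^2_{U_m}\lesssim N\eta\sigma^2$ alone. Inequality (4) extends this to $N\eta\sigma^2\rho^{-k}$ for any fixed $k$.

The upper bound of Wu et al. (2022) includes fluctuations created in the first task and converted again in the second, while their lower bound does not. In our setting $W$ carries such terms in both bounds, for chains of any length.

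Zhao et al. (2026) study a different output, the tail average on one task. They verify their feedback condition for power-law spectra, and for general spectra when the step size is at most of order the inverse square root of the horizon. Our one-task estimates need only (1), at the price of the parameter $c<1$. Their separation example shows that some restriction is needed for a constant ratio. Theorems 3.3 and 3.4 give the sharp restriction on the noise level for task sequences.

### 4.3 The Impact of Task Ordering on Forgetting

**Corollary 4.1.** *In the setting of Theorem 3.3, suppose the covariances commute and the optimum is common. Let $S_0=\max_m\alpha_m\|w_0-w^*\|_{U_m}^2/(N\eta\sigma^2)$. Reordering the tasks changes $G(M)$ by a factor of at most*
$$\frac1{1-\rho}+\frac{40S_0}{(1-\rho)^4}.$$

*Proof.* The matrices $P$ and $\bar H$, and hence $\mathrm{err}_{\rm gd}$ and $V$, do not depend on the order. Commutativity gives $\|e_m\|_{U_m}\le\|w_0-w^*\|_{U_m}$ in every order. Apply (3). ∎

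For a small fixed step size and enough data, order therefore changes forgetting by only a factor $1+O(\rho)$. Without noise, it can change the rate.

**Proposition 4.2.** *Let $1<a<b$ and $d\ge2N$. Consider two centered Gaussian tasks with covariances $H_a=\operatorname{diag}(i^{-a})$ and $H_b=\operatorname{diag}(i^{-b})$. Let $\sigma=0$, let the optimum be common, and let $w_0-w^*=(1,0,\dots,0)^\top$. Fix $\eta$ so that $\rho\le1/2$ for all $d$. As $N\to\infty$,*
$$G(2)\asymp\begin{cases}N^{1/a-2}&\text{if task $a$ is trained first},\\ N^{1/a-2-\delta}&\text{if task $a$ is trained last},\end{cases}\qquad \delta=\min\Big\{\frac ba-1,\ 1-\frac1b\Big\}>0 .$$
*The constants depend only on $a,b,\eta$.*

The spectra $i^{-2}$ and $i^{-3}$ appear in the experiments of Ding et al. (2024). For this pair, training the larger eigenvalues last improves the noiseless rate from $N^{-3/2}$ to $N^{-2}$. This example also shows that Theorems 3.1 and 3.2 can match up to a constant when $\sigma=0$.

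## 5 Conclusion

We have bounded the forgetting of SGD from both sides by a single task-level formula, for arbitrary covariances, optima and noise levels. Explicit constant-factor estimates hold throughout the range of signal-to-noise ratios polynomial in $1/\rho$. Beyond this range, covariances and the moment constants do not determine forgetting up to a uniform constant.

## Appendix A. Support Lemmas

For $\zeta\ge0$, define linear maps on symmetric matrices by
$$\mathcal D_m(B)=(I-\eta H_m)B(I-\eta H_m),\qquad \mathcal S_m=\mathcal D_m+\eta^2\mathcal N_m,$$
$$\mathcal F_{m,\zeta}(B)=\mathcal D_m(B)+\zeta\langle\eta H_m,B\rangle\,\eta H_m .$$
Since $\mathcal N_m(B)=\mathbb E_m[(xx^\top-H_m)B(xx^\top-H_m)]$, all these maps preserve the PSD order. Assumption 2.2 and induction on the power give
$$\mathcal F_{m,\beta_m}^N(B)\preceq\mathcal S_m^N(B)\preceq\mathcal F_{m,\alpha_m}^N(B)\qquad(B\succeq0). \tag{6}$$
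The right inequality uses only part (A).

**Lemma A.1 (Bias-variance decomposition).** *Let $B_0=C_0=0$ and, with $m=m(t)$,*
$$B_t=\mathcal D_m(B_{t-1})+\eta^2\mathcal N_m(B_{t-1}+r_tr_t^\top),\qquad C_t=\mathcal S_m(C_{t-1})+\eta^2\sigma^2H_m .$$
*Set $\mathrm{err}_{\rm mix}=\frac12\langle\bar H,B_{MN}\rangle$ and $\mathrm{err}_{\rm var}=\frac12\langle\bar H,C_{MN}\rangle$. Then $G(M)=\mathrm{err}_{\rm gd}+\mathrm{err}_{\rm mix}+\mathrm{err}_{\rm var}$, and*
$$B_{mN}=A_mB_{(m-1)N}A_m+(\mathcal S_m^N-\mathcal D_m^N)\big(B_{(m-1)N}+e_me_m^\top\big). \tag{7}$$

*Proof.* We have
$$w_t-\bar w_t=(I-\eta H_m)(w_{t-1}-\bar w_{t-1})-\eta(x_tx_t^\top-H_m)(w_{t-1}-w_m^*)+\eta z_tx_t .$$
The three terms are uncorrelated, because the sample is fresh and $\mathbb E[z_t\mid x_t]=0$. The second moment of $w_{t-1}-w_m^*$ is $\operatorname{Cov}(w_{t-1})+r_tr_t^\top$. Hence $\operatorname{Cov}(w_t)=B_t+C_t$ by induction, which gives the decomposition.

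During task $m$, the matrix $B_t+(\bar w_t-w_m^*)(\bar w_t-w_m^*)^\top$ evolves by $\mathcal S_m$. Applying this $N$ times gives (7). ∎

When a single task is fixed, we drop its index. Let $\gamma_i\in(0,1)$ be the positive eigenvalues of $\eta H$, with orthonormal eigenvectors $v_i$. Put
$$q_i=(1-\gamma_i)^2,\qquad p_i=1-q_i\ge\gamma_i,\qquad u_i=\min\{1,N\gamma_i\},\qquad s_i=1-cp_i .$$

**Lemma A.2.** *We have $\gamma_i\sum_{t=0}^{N-1}q_i^t\ge\frac37u_i$. If $\frac\eta2(\zeta\operatorname{tr}H+\|H\|_2)\le\varrho<1$, then $\zeta\sum_i\gamma_i^2/p_i\le\varrho$.*

*Proof.* For the first claim,
$$\gamma_i\sum_{t=0}^{N-1}q_i^t=\frac{1-q_i^N}{2-\gamma_i}\ge\frac{1-e^{-2N\gamma_i}}2\ge\frac{1-e^{-2}}2u_i\ge\frac37u_i .$$
For the second, let $\gamma=\eta\|H\|_2$. The sum equals $\zeta\sum_i\gamma_i/(2-\gamma_i)$, which is at most $(2\varrho-\gamma)/(2-\gamma)\le\varrho$. ∎

## Appendix B. Variance Error

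**Lemma B.1.** *Let $\nu,\zeta_m\ge0$, and suppose $\frac\eta2(\zeta_m\operatorname{tr}H_m+\|H_m\|_2)\le\varrho<1$ for all $m$. Let $\tilde C_0=0$ and $\tilde C_t=\mathcal F_{m,\zeta_m}(\tilde C_{t-1})+\nu\eta H_m$, with $m=m(t)$. Then*
$$\frac\nu2(I-PP^\top)\preceq\tilde C_{MN}\preceq\frac{\nu}{2(1-\varrho)}(I-PP^\top).$$

*Proof.* Let $O_t=I-\Pi_{0,t}\Pi_{0,t}^\top\preceq I$. Then $O_0=0$, $O_{MN}=I-PP^\top$, and
$$\mathcal D_m(O_{t-1})=O_t-2\eta H_m+\eta^2H_m^2 .$$

*Upper bound.* Put $b=\nu/(2(1-\varrho))$. If $\tilde C_{t-1}\preceq bO_{t-1}$, then
$$\tilde C_t\preceq bO_t+\big(-2b+b\eta\|H_m\|_2+b\zeta_m\eta\operatorname{tr}H_m+\nu\big)\eta H_m\preceq bO_t .$$

*Lower bound.* If $\tilde C_{t-1}\succeq\frac\nu2O_{t-1}$, then $\tilde C_t\succeq\frac\nu2\mathcal D_m(O_{t-1})+\nu\eta H_m\succeq\frac\nu2O_t$. ∎

Take $\nu=\eta\sigma^2$. By induction, $C_t$ lies between the sequences $\tilde C_t$ for $\zeta_m=0$ and for $\zeta_m=\alpha_m$. Thus
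$$\frac{\eta\sigma^2}2(I-PP^\top)\preceq C_{MN}\preceq\frac{\eta\sigma^2}{2(1-\rho)}(I-PP^\top). \tag{8}$$
This proves the variance statements of Theorems 3.1 and 3.2.

## Appendix C. Bias Error

Fix one task. With $Q$ as in (2), define
$$\mathcal T_{c,\kappa}(B)=\kappa\big(\langle U,B\rangle Q+\langle Q,B\rangle U\big).$$
In the eigenbasis of this task, $\mathcal T_{c,\kappa}(B)=\sum_{i,j}\tau(i,j)\,(v_j^\top Bv_j)\,v_iv_i^\top$, where
$$\tau(i,j)=\kappa\big(\gamma_is_i^Nu_j+u_i\gamma_js_j^N\big)+\kappa^2u_iu_j\sum_k\gamma_k^2s_k^N . \tag{9}$$

Now expand $\mathcal F_\zeta^N$ according to the number $n$ of factors equal to the rank-one map $B\mapsto\zeta\langle\eta H,B\rangle\eta H$. Let $t_0,\dots,t_n\ge0$ count the factors $\mathcal D$ before, between and after them. This gives
$$(\mathcal F_\zeta^N-\mathcal D^N)(B)=\sum_{i,j}\omega_\zeta(i,j)\,(v_j^\top Bv_j)\,v_iv_i^\top,$$
where, with $k_0=j$ and $k_n=i$,
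$$\omega_\zeta(i,j)=\sum_{n=1}^N\zeta^n\gamma_i\gamma_j\sum_{k_1,\dots,k_{n-1}}\Big(\prod_{l=1}^{n-1}\gamma_{k_l}^2\Big)\sum_{t_0+\dots+t_n=N-n}\ \prod_{l=0}^nq_{k_l}^{t_l}. \tag{10}$$
An entrywise inequality between $\omega_\zeta$ and $\tau$ implies the corresponding PSD inequality for every $B\succeq0$. The matrix $B$ need not commute with $H$.

### C.1 Upper Bound

The proof uses exponential tilting, a standard device in renewal theory. We choose the tilt separately for each index sequence, according to its slowest eigendirection.

**Lemma C.1.** *Suppose $\zeta>0$ and $\frac\eta2(\zeta\operatorname{tr}H+\|H\|_2)\le\varrho<1$. Let $0<c<1-\varrho$ and $\kappa=\zeta/(1-\varrho-c)$. Then $(\mathcal F_\zeta^N-\mathcal D^N)(B)\preceq\mathcal T_{c,\kappa}(B)$ for all $B\succeq0$.*

*Proof.* Put $\varepsilon=1-c>\varrho$. Fix $k_0,\dots,k_n$ in (10). Choose a position $*$ at which $p_{k_l}$ is smallest, and write $s=s_{k_*}$. Then $s\ge\varepsilon$, and for every $l$,
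$$s-q_{k_l}=p_{k_l}-cp_{k_*}\ge\varepsilon p_{k_l}>0 .$$
Use $q_{k_*}\le s$ and $t_*=N-\sum_{l\ne*}(t_l+1)$. The innermost sum of (10) is then at most
$$s^N\prod_{l\ne*}\sum_{t=0}^{N-1}\frac{q_{k_l}^t}{s^{t+1}}\;\le\;s^N\prod_{l\ne*}\min\Big\{\frac Ns,\frac1{s-q_{k_l}}\Big\}\;\le\;s_{k_*}^N\prod_{l\ne*}\frac{\min\{N,1/p_{k_l}\}}\varepsilon .$$

Sum the last expression over all positions $*$ and all interior indices, dropping the requirement that $p_{k_*}$ be smallest. The resulting sums factorize as follows.

- An endpoint $k\in\{i,j\}$ at a position other than $*$, together with its weight $\gamma_k$, contributes at most $u_k/\varepsilon$.
- An interior position other than $*$, together with its weight $\gamma_k^2$ and one factor $\zeta$, contributes at most $\zeta\sum_k\gamma_k^2/(\varepsilon p_k)\le\varrho/\varepsilon$, by Lemma A.2.

The terms in which $*$ is an endpoint therefore total at most
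$$\frac\zeta\varepsilon\sum_{n\ge1}\Big(\frac\varrho\varepsilon\Big)^{n-1}\big(\gamma_is_i^Nu_j+u_i\gamma_js_j^N\big)=\kappa\big(\gamma_is_i^Nu_j+u_i\gamma_js_j^N\big).$$
There are $n-1$ interior choices of $*$, and these terms total at most
$$\frac{\zeta^2}{\varepsilon^2}\sum_{n\ge2}(n-1)\Big(\frac\varrho\varepsilon\Big)^{n-2}u_iu_j\sum_k\gamma_k^2s_k^N=\kappa^2u_iu_j\sum_k\gamma_k^2s_k^N .$$
Hence $\omega_\zeta\le\tau$. ∎

**Proof of Theorem 3.1.** Let $\mathcal T_m$ be the map $\mathcal T_{c,\kappa_m}$ of task $m$, so that $\mathcal T_m(B)=\sum_{j=1}^2\langle X_m^j,B\rangle Y_m^j$. Define $\hat B_0=0$ and
$$\hat B_m=A_m\hat B_{m-1}A_m+\mathcal T_m(\hat B_{m-1}+e_me_m^\top).$$
The right side is monotone in $\hat B_{m-1}$. By (6), (7), Lemma C.1 and induction, $B_{mN}\preceq\hat B_m$.

Put $h_{mj}=\langle X_m^j,\hat B_{m-1}+e_me_m^\top\rangle$. Unrolling the recursion gives
$$\hat B_m=\sum_{l\le m}\sum_{j=1}^2h_{lj}\,P_{l+1:m}Y_l^jP_{l+1:m}^\top .$$
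Substituting this into the definition of $h$ gives $h=f+Wh$. Therefore
$$\tfrac12\langle\bar H,\hat B_M\rangle=\tfrac12g^\top h=\Psi(c,\kappa). \tag{11}$$
Together with (8), this proves the theorem. ∎

### C.2 Lower Bound

**Lemma C.2.** *For each task and all $B\succeq0$, $(\mathcal F_\beta^N-\mathcal D^N)(B)\succeq\mathcal T_{1,\beta/7}(B)$.*

*Proof.* Here $s_i=q_i$ and $\kappa=\beta/7$. Suppose first that $N\ge2$.

In the term $n=1$ of (10), use $q_j^{t_0}\ge q_j^N$ and Lemma A.2. This term is at least $\frac37\beta u_i\gamma_jq_j^N$. By symmetry it is also at least $\frac37\beta u_j\gamma_iq_i^N$. Averaging the two estimates shows that it dominates the first part of (9).

In the term $n=2$, keep only $t_0,t_2<\lfloor N/2\rfloor$, and use $q_k^{t_1}\ge q_k^N$. Since $q_i^t$ decreases in $t$ and $\lfloor N/2\rfloor\ge N/3$, Lemma A.2 gives
$$\gamma_i\sum_{t<\lfloor N/2\rfloor}q_i^t\ge\frac{u_i}7 .$$
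The term $n=2$ is therefore at least $(\beta/7)^2u_iu_j\sum_k\gamma_k^2q_k^N$, which is the second part of (9).

If $N=1$, then $u_i=\gamma_i$ and $\omega_\beta(i,j)=\beta\gamma_i\gamma_j$. Lemma A.2 gives $\kappa\sum_k\gamma_k^2\le\alpha\sum_k\gamma_k^2/p_k<1$. Hence $\tau(i,j)\le3\kappa\gamma_i\gamma_j\le\omega_\beta(i,j)$. ∎

**Proof of Theorem 3.2.** Define $\hat B_m$ with $c=1$ and $\kappa_m=\beta_m/7$. By (6), (7), Lemma C.2 and induction, $B_{mN}\succeq\hat B_m$. Identity (11) holds for all parameters, and (8) gives the variance bound. ∎

## Appendix D. Tightness and Task Ordering

### D.1 Proof of Theorem 3.3

For $\xi>0$, define $B_t^\xi$ by the recursion for $B_t$, with $\mathcal N_m(B)$ replaced by $\xi\alpha_m\langle H_m,B\rangle H_m$. Assumption 2.2 and induction give $B_t^{1/\theta}\preceq B_t\preceq B_t^1$.

Put $\ell_t=\xi\alpha_{m(t)}\langle\eta H_{m(t)},B_{t-1}^\xi+r_tr_t^\top\rangle$. Then $B_t^\xi=\sum_{s\le t}\ell_sJ_{s,t}$ and $\ell=\xi(\phi+K\ell)$. Since $K$ is nilpotent,
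$$\tfrac12\langle\bar H,B_{MN}^\xi\rangle=\sum_{n\ge1}\xi^nE_n,\qquad\text{and so}\qquad\sum_{n\ge1}\theta^{-n}E_n\le\mathrm{err}_{\rm mix}\le\sum_{n\ge1}E_n . \tag{12}$$
These sums are finite and have nonnegative terms. We claim that
$$\sum_{n\ge1}\xi^nE_n\le\frac{40\,\xi\,\mathrm{SNR}}{(1-\xi\rho)^4}\,V\qquad(1\le\xi<1/\rho). \tag{13}$$

Fix a task. Apply Lemma C.1 with $\zeta=\xi\alpha$, $\varrho=\xi\rho$ and $c=(1-\varrho)/2$, so that $\kappa=2\zeta/(1-\varrho)$. We have
$$\gamma_is_i^N\le\gamma_ie^{-cN\gamma_i}\le\frac{u_i}{cN},\qquad \kappa\sum_k\gamma_k^2s_k^N\le\frac{\kappa\eta\operatorname{tr}H}{cN}\le\frac{4\varrho}{(1-\varrho)cN}.$$
By (9),
$$\tau(i,j)\le\frac{\kappa}{cN}\Big(2+\frac{4\varrho}{1-\varrho}\Big)u_iu_j\le\frac{16\,\zeta\,u_iu_j}{N(1-\varrho)^3}.$$
Lemma A.2 also gives $U\preceq\frac73\sum_{t<N}\mathcal D^t(\eta H)\preceq\frac73\sum_{t<N}\mathcal F_\zeta^t(\eta H)$. Consequently,
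$$(\mathcal F_\zeta^N-\mathcal D^N)(ee^\top)\preceq\frac{16\zeta\|e\|_U^2}{N(1-\varrho)^3}U\preceq\nu\sum_{t<N}\mathcal F_\zeta^t(\eta H),\qquad \nu:=\frac{40\,\xi\,\eta\sigma^2\,\mathrm{SNR}}{(1-\varrho)^3}.$$

Identity (7) holds for $B^\xi$ with $\mathcal F_{m,\xi\alpha_m}$ in place of $\mathcal S_m$. It yields
$$B^\xi_{mN}\preceq\mathcal F_{m,\xi\alpha_m}^N\big(B^\xi_{(m-1)N}\big)+\nu\sum_{t<N}\mathcal F_{m,\xi\alpha_m}^t(\eta H_m).$$
The sequence $\tilde C_{mN}$ of Lemma B.1, with $\zeta_m=\xi\alpha_m$, satisfies this relation with equality. Hence
$$B_{MN}^\xi\preceq\tilde C_{MN}\preceq\frac{\nu}{2(1-\varrho)}(I-PP^\top),$$
which proves (13).

Inequality (3) follows from (8), (12) and (13) with $\xi=1$. If $\rho\le1/2$, take $\xi=1/(2\rho)$ to obtain
$$\sum_{n>k}E_n\le\xi^{-(k+1)}\sum_{n\ge1}\xi^nE_n\le640(2\rho)^k\,\mathrm{SNR}\cdot V .$$
With (8) and (12), this proves (4). The last assertion follows because $(2\rho)^2\le\rho$ when $\rho\le1/4$. ∎

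### D.2 Proof of Theorem 3.4

Let $v_1,v_2$ be the coordinate vectors. Set $\eta=2\rho/7$, $q=(1-\eta)^2$, $w^*=0$ and $w_0=v_1$. We use two kinds of tasks.

A *mixing task* has $H=I$. Its features are standard Gaussian in the first sequence, and uniform on the circle of radius $\sqrt2$ in the second. In both cases
$$\mathcal N(B)=\mu\operatorname{tr}(B)I+(2\mu-1)B,$$
with $\mu=1$ and $\mu=1/2$ respectively.

A *cleaning task* for coordinate $i$ has features $\mathcal N(0,v_iv_i^\top)$-distributed in both sequences. All these tasks satisfy Assumption 2.2 with $\alpha=3$ and $\beta=1/2$. The quantity in (1) equals $7\eta/2=\rho$.

Consider the second moment of $w_t$ without label noise, with diagonal $(b_1,b_2)$. A mixing step multiplies $b_1+b_2$ by $q+(4\mu-1)\eta^2$, and $b_1-b_2$ by $q+(2\mu-1)\eta^2$. Starting from unit mass on one coordinate, a mixing task therefore places on the other coordinate the mass
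$$T_\mu=\mu\eta^2\sum_{l=0}^{N-1}\big(q+(4\mu-1)\eta^2\big)^l\big(q+(2\mu-1)\eta^2\big)^{N-1-l}.$$
Termwise comparison gives $T_1\ge2T_{1/2}$. Since $q^{N-1}\ge1-2N\eta\ge3/7$,
$$T_{1/2}\ge\frac3{14}\eta^2=\frac6{343}\rho^2\ge\rho^5 .$$
A cleaning step multiplies $b_i$ by $q+2\eta^2<1$ and leaves the other diagonal entry unchanged.

Each sequence consists of $L$ rounds. A round is one mixing task followed by $n$ cleaning tasks, on coordinate 1 in odd rounds and on coordinate 2 in even rounds. As $n\to\infty$, the trace of the final noiseless second moment tends to $T_\mu^L$.

Now add independent Gaussian label noise with $\eta\sigma^2=T_{1/2}^L$. By (8), it adds between $0$ and $2T_{1/2}^L$ to the trace. Since $L$ is even, $\bar H$ is a multiple of $I$. The ratio of the two values of $G(M)$ is thus the ratio of the traces, and its lower limit as $n\to\infty$ is at least
$$\frac{T_1^L}{3T_{1/2}^L}\ge\frac{2^L}3 .$$
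A sufficiently large finite $n$ gives a ratio of at least $2^{L-2}$.

Finally, $\|e_m\|_2\le1$ and $U_m\preceq N\eta I$. Hence $\mathrm{SNR}\le3\eta\,T_{1/2}^{-L}\le\rho^{-5L}$. ∎

### D.3 Proof of Proposition 4.2

We apply Theorem 3.1 with $c=1/4$, and Theorem 3.2. Every estimate below holds for both choices of parameters. All matrices are diagonal, and we label them by their exponent $p\in\{a,b\}$. Put $k_p=N^{1/p}$.

The diagonal entries satisfy
$$U_p(i)\asymp\min\{1,Ni^{-p}\},\qquad Z_p(i)\lesssim i^{-p}\exp(-\eta Ni^{-p}/4).$$
For $i\ge k_p$, we also have $Z_p(i)\asymp i^{-p}$ and $A_p(i)\asymp1$. Splitting sums at $k_p$ gives, for fixed $s\ge0$,
$$\sum_ii^{-s}Z_p(i)\asymp\frac{k_p^{1-s}}N,\qquad\operatorname{tr}U_p\asymp k_p .$$
The lower bounds use the indices $k_p\le i\le2k_p\le d$. It follows that $Q_p\asymp Z_p+(k_p/N^2)U_p$ entrywise, and that $\operatorname{tr}Q_p\asymp k_p/N$.

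Let
$$\Delta=\frac{k_a^{1-b}}N+\frac{k_ak_b}{N^3}\asymp N^{1/a-2-\delta}.$$
Using $U_p\preceq I$, $Z_b\preceq\eta H_b$ and $U_b\preceq N\eta H_b$, we obtain
$$\frac{k_a^{1-b}}N\lesssim\langle Q_a,Q_b\rangle\lesssim\Delta,\qquad\langle U_a,Q_b\rangle\asymp\frac{k_b}N,\qquad\langle U_b,Q_a\rangle\lesssim N\Delta,$$
$$\langle H_a,Q_a\rangle\asymp\frac{k_a}{N^2},\qquad\langle H_a,Q_b\rangle\lesssim\frac1N,\qquad\langle H_a,U_p\rangle\asymp1 .$$
The lower bounds in the first line come from the indices in $[k_a,2k_a]$ and $[k_b,2k_b]$ respectively.

Let task $p$ be first and task $p'$ second. The two entries of $f$ for the first task are of order $1$ and $k_p/N^2$, so $\sum_jf_{1j}Y_1^j\asymp Q_p$. The entries of $f$ for the second task are exponentially small in $N$, as is $\mathrm{err}_{\rm gd}$. Also $\bar H\asymp H_a$. Up to exponentially small terms,
$$\Psi\asymp\langle H_a,A_{p'}^2Q_p\rangle+\langle U_{p'},Q_p\rangle\langle H_a,Q_{p'}\rangle+\langle Q_{p'},Q_p\rangle\langle H_a,U_{p'}\rangle .$$

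If $(p,p')=(a,b)$, the first term is of order $k_a/N^2$. Its upper bound uses $A_b^2\preceq I$, and its lower bound uses the indices in $[k_a,2k_a]$. The other two terms are $O(\Delta)$. Hence $G(2)\asymp N^{1/a-2}$.

If $(p,p')=(b,a)$, the first term is $O(\Delta)$ because $\eta H_aA_a^2\preceq Q_a$. The second is of order $k_ak_b/N^3$. The third lies between constant multiples of $k_a^{1-b}/N$ and $\Delta$. Hence $G(2)\asymp\Delta$. ∎
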